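# On Unlimited Sampling with Switching Converters of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon's sampling theorem presumes a converter that reports signal values faithfully, but a real analog-to-digital converter (ADC) has a limited range. Bhandari, Krahmer and Raskar showed that the modulo map removes this limit at a sampling rate independent of the amplitude. Their proof rests on the additivity of that map. Which other converters are unlimited in this sense?

We study converters that pass each sample through a nonconstant polynomial *branch*, chosen by an arbitrary rule and never recorded. Each signal may use any finite number of branches. We prove that if the branches have degree at most $d$ and span a space of dimension at most $r$ over $\mathbb Q$, then a rate depending only on $r$ and $d$ determines every bounded bandlimited signal up to one global change of branch. In particular, one absolute rate identifies a signal up to a gain and an offset, even if each sample has received its own unknown nonzero gain and offset from a finite set of rationals. For periodic folds with $m$ nonconstant polynomial pieces and arbitrary real coefficients, the rate is polynomial in $m$ and $d$.

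We give a convergent recovery procedure based on exhaustive search, and prove Lipschitz stability for affine branches and bounded signals that keep oscillating. Smoothness cannot replace the rank hypothesis: the sinusoidal fold is unlimited, while arbitrarily small analytic perturbations of it fail at every rate. Our sufficient rates are far above practical values.

## I. Introduction

Shannon's theorem ties the number of samples needed for a signal to a single quantity, its bandwidth [1], [2]. A nonlinearity in front of the sampler generally destroys bandlimitedness. An invertible one can be undone [3], and a lost sign costs a factor of two in the rate [4]. A converter that compresses an unbounded range by folding discards much more, since the number of inputs compatible with one output grows with the amplitude. This paper shows that, for a wide class of converters, the sampling rate need not grow with it.

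### A. Unlimited Sampling and an Architectural Bottleneck

Bhandari, Krahmer and Raskar [5] proved that a signal of bandwidth $\pi$ is determined, up to a multiple of $2\lambda$, by its samples modulo $2\lambda$ once the spacing satisfies $T\le 1/(2\pi e)$. Their argument needs only that the signal is bounded. It does need the exact modulo map, because finite differences must commute with the fold.

For signals of finite energy, every rate above Nyquist suffices [6], [7], and recovery is stable under an energy bound [8]. Azar, Mulleti and Eldar [9] extended this identifiability to maps that are invertible within the converter's range, including clipping. These results use the decay of the signal, which leaves all but finitely many samples unfolded. Hysteresis and reset transients, which perturb the modulo map additively, are treated in [10], [11].

Other architectures have no additive structure to exploit. Folding ADCs can have triangular characteristics [12], and electro-optic converters have sinusoidal ones [13]. A ramp may be curved, its slope may change from fold to fold, and its shape may be unknown. For such devices and signals that do not decay, we know of no general sampling theorem with an amplitude-independent rate.

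### B. A Solution via Rational Rank

The branches $x-2\lambda z$, $z\in\mathbb Z$, of the modulo map span a space of dimension two over $\mathbb Q$. We show that this finiteness is all that is needed. Our contributions are as follows.

1. We prove an unlimited sampling theorem for all converters whose branches are nonconstant polynomials of finite rational rank, whatever rule selects the branch (Theorem 1).
2. We give a convergent recovery procedure and, for affine branches and persistently oscillating signals, a Lipschitz error bound (Theorem 2).
3. We show that the rate must grow with the rank, and that some analytic folds admit no sufficient rate (Proposition 3).

The core is a bound on the integer zeros of a finite family of entire functions that is independent of the size of the family (Proposition 2). It belongs to the line of Pólya's theorem on integer-valued entire functions [14], [15]. The closest results are those of Fletcher and Langley [16] and Buck [17]: an analytic, respectively meromorphic, function of small exponential type that is integer-valued on a set of positive lower density is a polynomial. These are close to our case of rank two, where a zero means that a single quotient takes a rational value. In higher rank there is no such quotient.

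Our proof combines several known devices. These are interpolation determinants as in [18], reduction modulo a prime comparable to the degree as in [19], radial isotropic position [20], [21] and its use in rank bounds [22], and the large sieve [23], [24].

## II. Switching ADCs and Their Samples

Let $\mathcal B_\pi$ be the space of bounded real functions with spectrum in $[-\pi,\pi]$. No decay is assumed. Each $g\in\mathcal B_\pi$ is entire, with $|g(t)|\le\|g\|_\infty e^{\pi|t|}$ on $\mathbb C$. The upper and lower densities of $E\subset\mathbb N$ are the upper and lower limits of $|E\cap[1,M]|/M$. The *rank* of a set of functions is the dimension of its span over $\mathbb Q$.

A *switching ADC* of degree at most $d$ is a set $\mathcal P$ of nonconstant real polynomials of degree at most $d$, called branches. On input $g$ it records
$$y_k=P_k\big(g(kT)\big),\qquad P_k\in\mathcal P. \tag{1}$$
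The sequence $(P_k)$ is not recorded. It may depend on the signal, on time, or on an adversary. We require only that it takes finitely many values for each signal, with no bound on their number.

The triangular fold has branches $\pm x+z$, $z\in\mathbb Z$, and rank two. So does the sinusoidal fold, once the arccosine is applied to its output. The set of all nonconstant rational polynomials of degree at most $d$ has rank $d+1$.

Periodicity gives finite rank without any rationality assumption. Call $\Phi$ a *periodic fold with $m$ pieces* if it has period $2\lambda$ and $[-\lambda,\lambda)$ splits into $m$ intervals on which $\Phi$ equals nonconstant polynomials $Q_1,\dots,Q_m$. Its branches are $Q_i(x-2\lambda z)$, $z\in\mathbb Z$.

**Proposition 1 (Rank of a Periodic Fold).** *A periodic fold with $m$ pieces of degree at most $d$ has rank at most $m(d+1)$.*

Indeed, $Q_i(x-2\lambda z)=\sum_{j\le d}z^j\,(-2\lambda)^jQ_i^{(j)}(x)/j!$.

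One ambiguity in (1) is unavoidable. If
$$P\circ g\equiv\tilde P\circ\tilde g \tag{2}$$
for two branches $P,\tilde P$, then constant selections give $g$ and $\tilde g$ the same samples at every rate. We call (2) a *global change of branch*. For the modulo map it is the addition of a multiple of $2\lambda$.

## III. A Rank Condition and a Sampling Theorem

We address two questions.

- **Q1:** *Is there a rate, independent of the amplitude and of the number of branches used, at which (2) is the only ambiguity?*
- **Q2:** *Can the signal then be approximated from finitely many inexact samples?*

### A. A Sufficient Rate for Switching ADCs

Suppose that $g$ and $\tilde g$ have the same samples. Then each integer is a zero of one of finitely many functions
$$h(t)=P\big(g(tT)\big)-\tilde P\big(\tilde g(tT)\big). \tag{3}$$
We want one of them to vanish identically. Counting the zeros of each function separately would give a rate proportional to their number.

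Instead, we write the functions as integer combinations of a basis $F=(F_1,\dots,F_n)$. This gives a linear system $Z_k\cdot F(k)=0$, $k\in E$, with $Z_k$ in a finite set $\mathcal Z\subset\mathbb Z^n\setminus\{0\}$. We then count the *polynomial* solutions of the same system:
$$\nu_p=\dim\{R\in\mathbb C[t]^n:\ \deg R<p,\ \ Z_k\cdot R(k)=0\text{ for all }k\in E\}.$$
Arithmetic will make $\nu_p$ small for a suitable prime $p$, while a slowly growing solution $F$ will make it large. The three lemmas below are proved in the appendix.

Call a finite family $(Z_k)_{k\in E}$ of nonzero vectors in an $n$-dimensional real space *balanced* if there is an isomorphism $B$ onto $\mathbb R^n$ such that the unit vectors $u_k=BZ_k/|BZ_k|$ satisfy
$$\sum_{k\in E}u_ku_k^{\mathsf T}=\frac{|E|}{n}\,I. \tag{4}$$
The first lemma is known [20], [21].

**Lemma 1.** *Let $(Z_k)_{k\in E}$ be a nonempty finite family of nonzero vectors in $\mathbb R^r$. There is a subspace $W$ of dimension $n\ge1$, spanned by some of them, such that the subfamily lying in $W$ is balanced in $W$ and has at least $n|E|/r$ members.*

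In the next two lemmas, $\mathcal Z$ and a number $K\ge5$ are fixed, $E$ is a nonempty subset of $\{1,\dots,M\}$, and $Z_k\in\mathcal Z$. The threshold for "large $M$" does not depend on $E$ or on the family $(Z_k)$.

**Lemma 2 (Few Polynomial Solutions).** *There is an absolute constant $C_0\ge 1$ with the following property. For large $M$, if $(Z_k)_{k\in E}$ is balanced in $\mathbb R^n$, then some prime $p\in(M/K,2M/K]$ satisfies*
$$\nu_p\le C_0\,\frac{n^2p^2\log K}{|E|}.$$

**Lemma 3 (Many Polynomial Solutions).** *Fix an $n\times s$ matrix $F$ of entire functions that has matrix rank $s\ge1$ at some point. Suppose its entries are $O(e^{\sigma|t|})$, with $0<\sigma\le(15K)^{-5n/s}$. For large $M$, if $Z_k^{\mathsf T}F(k)=0$ for all $k\in E$, then $\nu_p>sp/4$ for every integer $p\in(M/K,2M/K]$.*

Together they give the zero estimate on which everything else rests.

**Proposition 2 (Integer Zeros of a Family).** *There is an absolute constant $c\in(0,1/3)$ with the following property. Let $0<\delta<1$ and $\sigma>0$. Let $\mathcal H$ be a finite set of entire functions, none identically zero, each $O(e^{\sigma|t|})$. Assume one of the following.*

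*(a) $\mathcal H$ has rank at most $r$, and $\sigma\le(c\delta/r)^{15r}$.*

*(b) There are $d\ge1$ and entire functions $f_{ij}=O(e^{\sigma|t|})$ such that each member of $\mathcal H$ equals $h_{z,w}=\sum_{i+j\le d}z^iw^jf_{ij}$ for some $(z,w)\in\mathbb Z^2$, and $\sigma\le(c\delta/d)^{60}$.*

*Then the positive integers at which some member of $\mathcal H$ vanishes have upper density at most $\delta$.*

*Proof.* Put $C_1=20\sqrt{C_0}$ and $c=1/(3C_1)$. Suppose the upper density exceeds $\delta$. For each integer $k$ in question, choose $h_k\in\mathcal H$ with $h_k(k)=0$.

Attach a nonzero vector of $\mathbb Z^r$ to each $h\in\mathcal H$. In case (a), take its coordinates in a basis of the free abelian group generated by $\mathcal H$. In case (b), fix a label $(z,w)$ for $h$ and take the vector of all monomials in $z,w$ of degree at most $2d$. In that case $r=(d+1)(2d+1)\le6d^2$.

Apply Lemma 1 to the vectors attached to $h_k$, $k\le M$. For infinitely many $M$ we obtain a subspace $W$, of dimension $n$, and a balanced subfamily indexed by a set $E$ with
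$$|E|\ge n\delta M/r. \tag{5}$$
Only finitely many subspaces can occur, so we may keep $W$ fixed. We now choose integer coordinates $Z_k\in\mathbb Z^n$ on $W$ and a matrix $F$ for Lemma 3. A change of coordinates preserves balance.

In case (a), the members of $\mathcal H$ whose vectors lie in $W$ generate a free group of rank $n$. Let $F$ be the column formed by a basis, and write $h_k=Z_k\cdot F$. Then $s=1$ and $n/s\le r$.

In case (b), let $S$ be the set of labels whose vectors lie in $W$. Polynomials of degree at most $2d$, restricted to $S$, form a space of dimension $n$. Order the monomials by degree and then lexicographically. Call a monomial *standard* if, on $S$, it is not a linear combination of smaller ones. The standard monomials $\mu_1,\dots,\mu_n$ of degree at most $2d$ form a basis of this space. Their values at the label of $h_k$ are the coordinates $Z_k$.

Let $\mu_1,\dots,\mu_s$ be those of degree at most $d$. Divisors of standard monomials are standard, and $z^iw^j\mapsto z^{\lfloor i/2\rfloor}w^{\lfloor j/2\rfloor}$ is at most four-to-one. Hence $n/s\le4$. For $i\le s$, expand
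$$\mu_i(z,w)\,h_{z,w}(t)=\sum_{l\le n}\mu_l(z,w)F_{li}(t),\qquad (z,w)\in S.$$
The entries of $F$ are linear combinations of the $f_{ij}$, and $Z_k^{\mathsf T}F(k)=0$ on $E$. At a point $t$ where no member of $\mathcal H$ vanishes, the $s$ left-hand sides are linearly independent on $S$. So $F(t)$ has matrix rank $s$.

Take $K=(C_1r/\delta)^3$ in case (a) and $K=(C_1d/\delta)^3$ in case (b). The hypothesis on $\sigma$ gives $\sigma\le(15K)^{-5n/s}$. Lemmas 2 and 3, with (5) and $p\le2M/K$, then yield
$$\frac K{\log K}<\frac{8C_0\,r}{\delta}\cdot\frac ns .$$
The right side is at most $8C_0r^2/\delta$ in case (a) and $192C_0d^2/\delta$ in case (b). The left side is at least $K^{2/3}/2$, which equals $200C_0r^2/\delta^2$ and $200C_0d^2/\delta^2$, respectively. This is a contradiction. ∎

Now let $g,\tilde g$ be entire and $O(e^{2\pi|t|})$. The functions (3) are then $O(e^{\sigma|t|})$ with $\sigma=2\pi dT$. If both converters have rank at most $r$, these functions have rank at most $2r$. Case (a) therefore applies to those that are not identically zero, provided that
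$$T\le\frac1{2\pi d}\Big(\frac{c\delta}{2r}\Big)^{30r}. \tag{6}$$
For two periodic folds with at most $m$ pieces, the functions (3) form at most $m^2$ families of the kind in case (b), one for each pair of pieces. We apply case (b) to each family with $\delta/m^2$ in place of $\delta$. This gives the same conclusion provided that
$$T\le\frac1{2\pi d}\Big(\frac{c\delta}{m^2d}\Big)^{60}. \tag{7}$$

For recovery we use, as in [5], the smallness of high-order differences. Let $\gamma_k=g(kT)$, $(\Delta\gamma)_k=\gamma_{k+1}-\gamma_k$ and $\|g\|_\infty\le\beta$. Bernstein's inequality gives $|(\Delta^N\gamma)_0|\le T^N\|g^{(N)}\|_\infty\le\beta(\pi T)^N$.

> **Algorithm 1: Recovery from Switched Samples**
>
> **Data:** $y_1,\dots,y_M$ with errors at most $\eta$, a bound $\beta\ge\|g\|_\infty$, and a finite set $\mathcal P_0\subset\mathcal P$ containing the branches used.
>
> 1. For each $k$, form $I_k=\{x:\ |P(x)-y_k|\le\eta\text{ for some }P\in\mathcal P_0\}$. This is a finite union of closed intervals.
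> 2. Find $a_0,\dots,a_M$ with $|a_N|\le\beta(\pi T)^N$ and $\sum_Na_N\binom kN\in I_k$ for all $k\le M$. Each choice of one interval per $k$ is a linear program.
>
> **Result:** $\tilde g(t)=\sum_Na_N\binom{t/T}N$.

Step 2 is feasible, since $a_N=(\Delta^N\gamma)_0$ is a solution. Every output satisfies
$$|\tilde g(t)|\le\beta(1-\pi T)^{-|t|/T}\le\beta e^{2\pi|t|},$$
so the outputs form a normal family. As $M\to\infty$ and $\eta\to0$, every limit reproduces the exact samples with some branches from $\mathcal P_0$. It also has the growth assumed in deriving (6) and (7). We have thus proved our main result.

**Theorem 1 (Unlimited Sampling for Switching ADCs).** *Let $0<\delta<1$. Consider two switching ADCs of degree at most $d$, possibly the same one. Assume either that both have rank at most $r$ and (6) holds, or that both are periodic folds with at most $m$ pieces and (7) holds.*

*Let $g,\tilde g\in\mathcal B_\pi$, and let $(P_k)$, $(\tilde P_k)$ be branch sequences taking finitely many values. Then the exceptional set*
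$$\big\{k\ge1:\ P_k(g(kT))=\tilde P_k(\tilde g(kT))\ \text{ but }\ P_k\circ g\not\equiv\tilde P_k\circ\tilde g\big\}$$
*has upper density at most $\delta$. In particular, if the samples agree on a set of upper density greater than $\delta$, then $g$ and $\tilde g$ are related by a global change of branch.*

*Moreover, let $M\to\infty$ and $\eta\to0$ in Algorithm 1, with $\beta$ and $\mathcal P_0$ fixed. On each compact set, the output approaches the finite set of entire functions related to $g$ by (2) with $P,\tilde P\in\mathcal P_0$.*

Neither (6) nor (7) involves the amplitude, the threshold, the size of the coefficients, or the number of branches a signal visits. Identifiability also needs only a fraction of the samples to follow the model, so the others may be lost or clipped. For the modulo map itself, the rate in [5] is far better than ours.

### B. Consequences for Specific Architectures

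Taking $r=2$, $d=1$ and $\delta=1/2$ gives a single rate for all rational affine branches.

**Corollary 1 (A Universal Rate).** *There is an absolute constant $T_0>0$ such that the following hold for $T\le T_0$ and $g,\tilde g\in\mathcal B_\pi$.*

*(a) Suppose $a_kg(kT)+b_k=\tilde a_k\tilde g(kT)+\tilde b_k$ for all $k\ge1$, where the four sequences take finitely many rational values and $a_k\tilde a_k\ne0$. Then $\tilde g=ag+b$ for some rationals $a\ne0$ and $b$.*

*(b) If $\cos2\pi g(kT)=\cos2\pi\tilde g(kT)$ for all $k\ge1$, then $\tilde g=\pm g+z$ for an integer $z$.*

Part (a) covers every piecewise linear characteristic with rational coefficients, no flat piece, and finitely many pieces on bounded sets. The characteristic need be neither periodic nor known.

**Corollary 2 (Periodic Folds).** *Let $\Phi,\tilde\Phi$ be periodic folds with periods $2\lambda,2\tilde\lambda$, each having at most $m$ pieces of degree at most $d$. Assume (7) with $\delta=1/(md+2)$.*

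*(a) Up to multiples of $2\lambda$, at most $md$ signals in $\mathcal B_\pi$ share one sequence of samples $\Phi(g(kT))$, $k\ge1$.*

*(b) Let $g,\tilde g\in\mathcal B_\pi$ satisfy $\Phi(g(kT))=\tilde\Phi(\tilde g(kT))$ for all $k\ge1$. Suppose that, for any $m^2d$ of the intervals $[-\lambda,\lambda)+2\lambda z$, the indices with $g(kT)$ in their union have lower density less than $1/2$. Then $\tilde g=ag+b$ for some real $a\ne0$ and $b$.*

Part (b) is a self-calibration statement. If the signal spreads over enough periods, an unknown nonlinear fold costs only an unknown gain and offset.

### C. Stability and Limits

For affine branches, the error is linear in the noise level as long as the signal does not become flat.

**Theorem 2 (Stability).** *Let $\mathcal P_0$ be a finite set of branches of degree one and rank at most $r$. Assume (6) with $d=1$ and $\delta=1/2$, and let $\beta,\ell,\omega>0$. There is $C=C(\mathcal P_0,T,\beta,\ell,\omega)$ with the following property.*

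*Let $g,\tilde g\in\mathcal B_\pi$ be bounded by $\beta$, and let $\max_Jg-\min_Jg\ge\omega$ on every closed interval $J$ of length $\ell$. If $P_k,\tilde P_k\in\mathcal P_0$ and $|P_k(g(kT))-\tilde P_k(\tilde g(kT))|\le\eta$ for all $k\in\mathbb Z$, then*
$$\min_{P,\tilde P\in\mathcal P_0}\|P\circ g-\tilde P\circ\tilde g\|_\infty\le C\eta .$$

Finally, the rank hypothesis is not an artifact of the proof.

**Proposition 3 (Limits of Unlimited Sampling).**

*(a) For each $r\ge2$ there is a switching ADC of degree one and rank at most $r$ that gives a nonconstant signal in $\mathcal B_\pi$ the same samples as the zero signal, whenever $T\ge2/(2r-1)$.*

*(b) For each $\epsilon\in(0,1)$ there is a real entire function $\Phi$ of period one, with $|\Phi(x)-\cos2\pi x|\le\epsilon$ for $|\operatorname{Im}x|\le1$, that fails at every rate. That is, for every $T>0$ there are $g,\tilde g\in\mathcal B_\pi$, not affinely related, with $\Phi(g(kT))=\Phi(\tilde g(kT))$ for all $k\in\mathbb Z$ but $\Phi\circ g\not\equiv\Phi\circ\tilde g$.*

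## IV. Conclusions

Amplitude-independent sampling does not require modular arithmetic. It holds for every converter whose branches are nonconstant polynomials of finite rational rank, and it can fail for analytic folds arbitrarily close to one that works.

The quantitative picture is incomplete. For affine branches of rank $r$, we have shown that the required rate is at least linear in $r$ and at most $r^{O(r)}$. We have not determined the best $T_0$ in Corollary 1, and our proof gives an extremely small value. Algorithm 1 is an exhaustive search, and the constant in Theorem 2 comes from compactness. Practical rates and efficient recovery remain open.

## Appendix (Proofs)

### A. Proof of Lemma 1

Among the spans of nonempty subfamilies, choose $W$ to maximize $\#\{k:Z_k\in W\}/\dim W$, and among maximizers take one of least dimension $n$. Let $N$ be the number of vectors in $W$. Then $N/n\ge|E|/r$, and every subspace of $W$ of dimension $0<i<n$ contains fewer than $iN/n$ of the vectors.

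Identify $W$ with $\mathbb R^n$, and consider $f(B)=\sum_{Z_k\in W}\log|BZ_k|$ on matrices of determinant one. We claim that $f$ attains a minimum. Take a sequence with $\|B\|\to\infty$ and singular values $s_1\le\dots\le s_n$. Pass to a subsequence along which the right singular vectors converge to $v_1,\dots,v_n$.

Let $W_i=\operatorname{span}(v_1,\dots,v_i)$ contain $N_i$ of the vectors. If $Z_k\notin W_{i-1}$, then $\log|BZ_k|\ge\log s_i-O(1)$. Since $\sum_i\log s_i=0$, summation by parts gives
$$f(B)\ge\sum_{i<n}\Big(\frac{iN}n-N_i\Big)\log\frac{s_{i+1}}{s_i}-O(1)\longrightarrow\infty .$$
So a minimizer $B$ exists. Differentiating $f(e^{\epsilon A}B)$ at $\epsilon=0$ gives $\sum_ku_k^{\mathsf T}Au_k=0$ for every traceless $A$. This is (4). ∎

### B. A Large Sieve Inequality

Write $e(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. Put $X=M/K$, and let $\mathbb E_p$ denote the average over primes in $(X,2X]$. We need a large sieve for prime moduli, in the spirit of [24], with no loss that grows with $M$.

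**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, for each $K\ge5$, all large $M$, and every $S(\theta)=\sum_{k=1}^Ma_ke(k\theta)$,*
$$\mathbb E_p\,\frac1p\sum_{b=1}^{p-1}|S(b/p)|^2\le C_0\log K\sum_k|a_k|^2 .$$

*Proof.* We use two classical facts [25].

- For fixed $q$, the pair $(p\bmod q,\ p/X)$ equidistributes in $(\mathbb Z/q)^\times\times[1,2]$. This is the prime number theorem in progressions.
- If $X\|h\alpha_X\|\to\infty$ for every fixed integer $h\ge1$, then $\mathbb E_p\,e(p\alpha_X)\to0$. On minor arcs this is Vinogradov's estimate. On a major arc about $a/q$, it follows from the asymptotic $\frac{\mu(q)}{\varphi(q)}\int_1^2e(uX(\alpha_X-a/q))\,du+o(1)$.

Let $\rho(\theta)$ be the proportion of our primes for which $|\theta-b/p|\le1/M$ for some integer $b$ not divisible by $p$. Since $K\ge5$, each prime has at most one such $b$. Following Gallagher [23], we have
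$$|S(b/p)|^2\le\int_{|\theta-b/p|\le1/M}\Big(\frac M2|S|^2+2|SS'|\Big)d\theta .$$
Summing, and using $\|S'\|_2\le2\pi M\|S\|_2$, bounds the left side of the lemma by $14K\sup_\theta\rho(\theta)\sum_k|a_k|^2$. It therefore suffices to prove $\limsup\rho(\theta_M)=O(K^{-1}\log K)$ for every sequence $\theta_M$. We may pass to subsequences. The primes counted by $\rho(\theta)$ satisfy $\|p\theta\|\le2/K$.

If $X\|h\theta_M\|\to\infty$ for every $h\ge1$, then $p\theta_M$ equidistributes modulo one, by the second fact and Weyl's criterion. The upper limit is then at most $4/K$.

Otherwise we may assume $\theta_M=a/q+\xi_M/X$, with $a/q$ a fixed reduced fraction and $\xi_M\to\xi$. Put $u=p/X$, and let $\omega(q)$ be the number of distinct prime factors of $q$.

Suppose first that $q>K^2$. For fixed $u$, the condition $\|ap/q+\xi u\|\le2/K$ confines $ap\bmod q$ to an interval of length $4q/K$. By inclusion–exclusion, this interval contains at most $4\varphi(q)/K+2^{\omega(q)}$ reduced residues. Checking prime powers gives $2^{\omega(q)}\le6\varphi(q)/\sqrt q$. By the first fact, the upper limit is at most $10/K$.

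Suppose now that $q\le K^2$. For $p>q$ the integer $j=bq-ap$ is nonzero, because $p\nmid b$. It determines $p\bmod q$ and satisfies $|j/(qu)-\xi_M|\le1/K$. Only finitely many $j$ occur, so the first fact bounds the upper limit by
$$\frac1{\varphi(q)}\sum_{j\ne0}\operatorname{meas}\Big\{u\in[1,2]:\ \Big|\frac j{qu}-\xi\Big|\le\frac1K\Big\}.$$
Substitute $v=j/(qu)$, so that $|du|=|j|\,|dv|/(qv^2)$. For a given $v$, the contributing $j$ have the sign of $v$ and satisfy $q|v|\le|j|\le2q|v|$. There are none unless $q|v|\ge1/2$, so their absolute values sum to at most $6q^2v^2$. The displayed expression is thus at most $12q/(K\varphi(q))$. Finally, $q/\varphi(q)\le1+\omega(q)\le1+2\log_2K$. ∎

### C. Proof of Lemma 2

In the monomial basis, the map $R\mapsto(Z_k\cdot R(k))_{k\in E}$ has an integer matrix of rank $np-\nu_p$. Reduction modulo $p$ cannot increase the rank. Polynomials of degree less than $p$ represent all functions on $\mathbb F_p$, so the reduced system splits over residue classes:
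$$np-\nu_p\ge\sum_{a\bmod p}\operatorname{rank}_{\mathbb F_p}\{Z_k:\ k\in E,\ k\equiv a\}.$$
For large $M$, the prime $p$ exceeds the absolute value of every minor formed from $\mathcal Z$. The ranks on the right then equal the ranks over $\mathbb R$. These are the ranks of the matrices $G_a=\sum_{k\in E,\,k\equiv a}u_ku_k^{\mathsf T}$, with $u_k$ from (4).

Let $G=\bigoplus_aG_a$. Its trace is $|E|$. By Parseval's identity modulo $p$, its Frobenius norm satisfies
$$\|G\|_F^2=\frac1p\sum_{b=0}^{p-1}\Big\|\sum_{k\in E}u_ku_k^{\mathsf T}e(bk/p)\Big\|_F^2 .$$
By (4), the term $b=0$ contributes $|E|^2/(np)$. Apply Lemma 4 to each matrix entry and add the results. For some prime $p$, the other terms contribute at most $\kappa|E|$, where $\kappa=C_0\log K$. Cauchy–Schwarz on the eigenvalues of $G$ now gives
$$np-\nu_p\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{np}{1+\kappa np/|E|}\ge np-\frac{\kappa n^2p^2}{|E|}.\qquad∎$$

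### D. Proof of Lemma 3

Put $\vartheta=\sigma K$. Since $n\ge s$, the hypothesis gives
$$\vartheta\le\tfrac12,\qquad(15K)^n\vartheta^{s/4}<1. \tag{8}$$
On vector polynomials of degree less than $p$, define the injective linear map
$$\Lambda R=\Big(\big(Z_k\cdot R(k)\big)_{k\in E},\ \ \vartheta^p\big(\Delta^lR(0)\big)_{0\le l<p}\Big).$$
Let $e_1,\dots,e_n$ be the standard basis. Let $V$ be the square root of the Gram determinant of the images of the Newton basis $\binom tje_i$, $0\le j<p$, $1\le i\le n$.

*Lower bound.* In this basis, $\Lambda$ is an integer matrix of rank $np-\nu_p$ stacked on top of $\vartheta^pI$. Take a nonzero minor of maximal size in the integer block, and complete it with the rows of $\vartheta^pI$ belonging to the other $\nu_p$ columns. The Cauchy–Binet formula gives
$$V\ge\vartheta^{p\nu_p}. \tag{9}$$

*Upper bound.* The columns $F_1,\dots,F_s$ of $F$ are independent outside a discrete set, hence at some $t_0\in[0,1]$. Add constant columns $F_{s+1},\dots,F_n$ so that $D=\det(F_1(t_0),\dots,F_n(t_0))\ne0$.

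For $0\le j<p$, let $R_{ij}$ be the Taylor polynomial of degree less than $p$, at $t_0$, of $(t-t_0)^jF_i(t)/j!$. Relative to the basis $(t-t_0)^je_i/j!$, this family is block triangular with determinant $D^p$. That basis differs from the Newton basis by a unitriangular matrix. Hadamard's inequality therefore gives
$$|D|^pV\le\prod_{i,j}|\Lambda R_{ij}|. \tag{10}$$

Below, $C$ denotes constants that depend only on the columns $F_i$ and on $\mathcal Z$. Let $0\le t\le M$, so that $|t-t_0|\le Kp$. By Cauchy's estimate on the circle of radius $p/\sigma$ about $t_0$, the $l$-th Taylor term of $F_i(t)$ has norm at most $Ce^p\vartheta^l$. Also $|t-t_0|^j/j!\le(eK)^p$. Hence
$$|R_{ij}(t)|\le C(e^2K)^p,\qquad|\Delta^lR_{ij}(0)|\le C(2e^2K)^p\quad(l<p).$$
For $i\le s$ and $k\in E$ we have $Z_k\cdot F_i(k)=0$. Only the omitted Taylor terms, those with $l\ge p-j$, then contribute:
$$|Z_k\cdot R_{ij}(k)|\le C(e^2K)^p\vartheta^{p-j}.$$
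The map $\Lambda$ has at most $(K+n)p$ coordinates, and $2e^2<15$. For large $M$ it follows that $|\Lambda R_{ij}|\le(15K)^p$ for all $i$, and that $|\Lambda R_{ij}|\le(15K)^p\vartheta^{p-j}$ for $i\le s$. By (9) and (10),
$$|D|^p\vartheta^{p\nu_p}\le(15K)^{np^2}\vartheta^{sp^2/2}.$$
If $\nu_p\le sp/4$, this gives $|D|^p\le\big((15K)^n\vartheta^{s/4}\big)^{p^2}$. By (8), that is false for large $p$. ∎

### E. Proof of Corollary 2

(a) Let $g_0,\dots,g_{md}$ have the same samples. The exceptional sets of the pairs $(g_0,g_l)$ have a union of upper density less than one. At an index outside this union, we obtain pieces $Q_{j_l}$ and integers $w_l$ such that all the functions $Q_{j_l}(g_l-2\lambda w_l)$ equal one entire function $f$. Entire functions form an integral domain, so each equation $Q_j(u)=f$ has at most $d$ entire solutions. Hence two of the $md+1$ functions $g_l-2\lambda w_l$ coincide.

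(b) The hypothesis forces $g$ to be nonconstant. The polynomials vanishing identically on $(g,\tilde g)$ form a prime ideal of $\mathbb C[x,y]$. It is nonzero by Theorem 1, and it is not maximal. So it is generated by an irreducible polynomial $\Gamma$.

Let $z_k,w_k$ index the periods containing $g(kT)$ and $\tilde g(kT)$. For nonexceptional $k$, the polynomial $\Gamma(x+2\lambda z_k,\,y+2\tilde\lambda w_k)$ divides one of the polynomials $Q_i(x)-\tilde Q_j(y)$. Up to scalars, these have at most $m^2d$ irreducible factors in total. The nonexceptional indices have lower density at least $1/2$, so $z_k$ takes more than $m^2d$ values on them.

Two of these translates, with different $z_k$, are therefore proportional. Comparing terms of top degree shows that they are equal. Thus $\Gamma(x+u,y+v)=\Gamma(x,y)$ for some real $u\ne0$ and $v$, so $\Gamma$ is a polynomial in $y-(v/u)x$. Being irreducible, it is linear, and $\tilde g=ag+b$. Finally $a\ne0$, since otherwise (2) would make $g$ constant. ∎

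### F. Proof of Theorem 2

The equations $P(x)=\tilde P(y)$ define finitely many lines in the plane. For each line, fix one defining form $L(x,y)=P(x)-\tilde P(y)$. The other such forms for that line are constant multiples of $L$. Choose $\tau>0$ so that, for distinct lines, the set $\{|L|\le\tau,\ |L'|\le\tau\}$ is empty or has diameter less than $\omega$.

Suppose the theorem fails. Then there are admissible pairs $G_n=(g_n,\tilde g_n)$, with noise levels $\eta_n$, such that $\|L\circ G_n\|_\infty>n\eta_n$ for every $L$. In particular $\eta_n\to0$.

Any sequence of translates $G_n(\cdot+k_nT)$ has a locally uniformly convergent subsequence along which the branches at each index are eventually constant. The two components of the limit $G$ have exactly equal samples. By Theorem 1, $L\circ G\equiv0$ for some $L$. Consequently
$$\epsilon_n=\sup_{k\in\mathbb Z}\ \min_L\ \max_{[kT,\,kT+T+\ell]}|L\circ G_n|\longrightarrow0 .$$
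Consecutive intervals here overlap in length $\ell$. Once $\epsilon_n<\tau$, the oscillation hypothesis forces the minimizing line to be the same for all $k$. Along a subsequence, one fixed $L$ therefore satisfies $\|L\circ G_n\|_\infty=\epsilon_n>n\eta_n$.

The functions $H_n=L\circ G_n/\epsilon_n\in\mathcal B_\pi$ have norm one. Translate by multiples of $T$ so that $\max_{[0,T]}|H_n|\ge1/2$. Pass to a subsequence with $G_n\to G$, $H_n\to H\not\equiv0$, and eventually constant branches at each index.

The curve $G$ lies on the line $L=0$, and by the oscillation hypothesis on no other line. By Theorem 1, the limiting branches define this line on a set of indices $k\ge1$ of lower density at least $1/2$. At each such index, $|H_n(kT)|=O(\eta_n/\epsilon_n)\to0$, so $H(kT)=0$. But by Jensen's formula, $H$ has at most $e\pi TM+O(1)$ zeros in $[0,MT]$. Since $e\pi T<1/2$, this is a contradiction. ∎

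### G. Proof of Proposition 3

(a) Let $n=2r-1$, and take the branches $x$ and $x-2\cos(2\pi k/n)$, $k\in\mathbb Z$. The cosines lie in a number field of degree $\varphi(n)/2\le r-1$, so the rank is at most $r$. For $T\ge2/n$, the signal $2\cos(2\pi t/(nT))$ lies in $\mathcal B_\pi$. With the branch $x-2\cos(2\pi k/n)$ at index $k$, all its samples vanish. So do those of the zero signal with the branch $x$.

(b) Let $n$ be an odd prime and $\zeta=e(1/n)$. The vectors
$$\big(b+\operatorname{Re}(\alpha\zeta^k)\big)_{0\le k<n},\qquad b\in\mathbb R,\ \alpha\in\mathbb C, \tag{11}$$
are dense modulo $\mathbb Z^n$, by Kronecker's theorem. Indeed, let an integer vector $(m_k)$ be orthogonal to all of them. Then $\sum m_k\zeta^k=0$, so its entries are equal, and $\sum m_k=0$, so they vanish.

We construct real trigonometric polynomials $\Phi_j$ and finite sets $S_j\subset\mathbb R/\mathbb Z$, starting from $\Phi_0(x)=\cos2\pi x$ and $S_0=\emptyset$. At stage $j$, let $n$ be the $j$-th odd prime. The function $\Phi_{j-1}$ is within $\epsilon$ of $\Phi_0$, hence nonconstant. It takes each value strictly between its extremes at least twice per period. So we can choose $2n$ distinct points $u_k,v_k\notin S_{j-1}$ with $\Phi_{j-1}(u_k)=\Phi_{j-1}(v_k)$.

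Approximate $(u_k)$ and $(v_k)$ modulo one by vectors $(u'_k)$ and $(v'_k)$ of the form (11), with parameters $(b,\alpha)$ and $(\tilde b,\tilde\alpha)$. After a small perturbation, $\alpha\tilde\alpha\ne0$ and $\arg(\alpha/\tilde\alpha)\notin\pi\mathbb Q$.

By trigonometric interpolation, choose a real correction that vanishes on $S_{j-1}$ and at each $u'_k$, and equals $\Phi_{j-1}(u'_k)-\Phi_{j-1}(v'_k)$ at $v'_k$. As the approximation improves, the degree stays fixed, the nodes stay separated, and the data tend to zero. The correction can therefore be made smaller than $2^{-j}\epsilon$ on $|\operatorname{Im}x|\le j$. Add it to $\Phi_{j-1}$ to get $\Phi_j$, and add all $u'_k,v'_k$ to $S_{j-1}$ to get $S_j$.

The limit $\Phi$ is entire and satisfies the stated bound. It also satisfies $\Phi(u'_k)=\Phi(v'_k)$ for the points of every stage. Given $T$, take a stage with $n\ge2/T$ and set
$$g(t)=b+\operatorname{Re}\big(\alpha\,e(t/(nT))\big),\qquad\tilde g(t)=\tilde b+\operatorname{Re}\big(\tilde\alpha\,e(t/(nT))\big).$$
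These signals lie in $\mathcal B_\pi$ and have equal folded samples. Their phases show that they are not affinely related.

Suppose that $\Phi\circ g\equiv\Phi\circ\tilde g$. This function on $\mathbb R/nT\mathbb Z$ is then invariant under two reflections whose product is an irrational rotation, so it is constant. Then $\Phi$ is constant on an interval, and hence everywhere, which is false. ∎
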